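\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xo}{\bar{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Dimension Threshold for Exact Penalty Updates\\ with Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns the rule by which the exact penalty mirror descent method of Jastrzębski and Pytlak selects its penalty parameter. The rule was designed for exact gradients. The paper determines when the parameter remains finite if the rule receives one noisy gradient per iteration. The setting is a box with the Euclidean mirror map, and noise with a positive density and finite variance. The answer is governed by the number $d$ of variables which lie strictly between their bounds at a nondegenerate limit point. With step sizes proportional to $1/k$, the parameter almost surely stabilizes if $d\ge3$ and almost surely tends to infinity if $d\le2$. For general step sizes a necessary and sufficient condition is given, in the form of a series which involves $d$, the step sizes and the tail of the noise. This condition requires no convexity. It is also shown that on variationally coherent problems the divergence does not prevent convergence of the iterates, that it can be as slow as $\sqrt{\log\log k}$, and that it can be removed by changing one exponent in the rule.
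\end{abstract}

\section{Introduction}

The main attraction of an exact penalty function $f+pM$, where $M$ measures the constraint violation, is that a finite parameter $p$ suffices. A sufficient value is rarely known in advance, so algorithms raise $p$ whenever some test indicates that it is too small. With exact gradients one proves that this happens finitely many times. With stochastic gradients the test can also be passed by accident.

Jastrzębski and Pytlak \cite{JP} proposed a particularly cheap test for mirror descent. The parameter is raised when
\begin{equation}\label{test0}
\|R_k\|^2<M(X_k)/p,
\end{equation}
where $X_k$ is the current iterate and $R_k$ is the reduced gradient of the penalty function. Their analysis of the test is deterministic. In \cite[Section 4.2]{JP} they warn that false updates caused by noise can drive the parameter to infinity and ruin the convergence guarantees, and they suggest growing minibatches as a remedy.

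We ask for which problems the divergence actually occurs. Suppose that the simple constraints form a box, and that the iterates converge to a nondegenerate KKT point with $d$ variables strictly between their bounds. Let $\gamma_k$ be the step sizes and let the random variable $\xi$ describe the size of the noise. The main result, Theorem \ref{main}, states that the parameter stabilizes if and only if
\begin{equation}\label{crit0}
\sum_k\E\min\big\{1,\ \gamma_k^{d/2}(1+\xi)^{1+d/2}\big\}<\infty .
\end{equation}
For $\gamma_k=\gamma_0/(k+1)$ this means exactly that $d\ge3$. The deciding series is then $\sum k^{-d/2}$, as in P\'olya's theorem on random walks \cite{Polya}. The total number of variables and the scale of the noise play no role. For example, there is a linear program on which the parameter diverges, although it stabilizes when three copies of the program are solved together.

The form of (\ref{crit0}) has a simple explanation. Near the limit the violation is of order $\gamma_kp$. A false update therefore requires $d$ coordinates of the noise to fall into a ball of radius about $\sqrt{\gamma_k}$. An outlier of size $t$ enlarges the violation about $t$ times for about $t$ iterations, which accounts for the exponent $1+d/2$.

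The divergence turns out to be less harmful than was feared. On variationally coherent problems the iterates converge to the solution on both sides of the threshold (Theorem \ref{global}). For Gaussian noise the growth of the parameter is very slow, and its exact order is found for limits in the interior of the box (Proposition \ref{growth}).

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\beta$ is the $\ell_\beta$ norm and $\beta'$ is the exponent conjugate to $\beta$. The vector $v_S$ is obtained from $v$ by setting the coordinates outside $S$ to zero. The letters $c,C$ denote positive constants which may change from line to line. Constants hidden in $O(\cdot)$, and the meaning of ``for large $k$'', may depend on the run.

\section{Problem Setup}

The problem {\bf (C)} is
\[
\text{minimize } f(x)\quad\text{over all } x\in\X\quad\text{subject to } h_j(x)=0,\ j\in E,\quad g_j(x)\le0,\ j\in I,
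\]
where $\X=\prod_{i=1}^n[l_i,u_i]$ is a compact box with $l_i<u_i$. Put $q=(h,g)$ and $q_+=(h,g_+)$, and let $J$ be the Jacobian of $q$. For a fixed $\beta\in(1,\infty)$ the violation and the feasible set are
\[
M(x)=\|q_+(x)\|_\beta,\qquad \G=\{x\in\X\mid M(x)=0\}.
\]
If $M(x)>0$, let $w(x)$ be the gradient of $\|\cdot\|_\beta$ at $q_+(x)$. Then $\|w(x)\|_{\beta'}=1$, the vector $w(x)$ is supported on the violated constraints, and $w_j(x)\ge0$ for $j\in I$. If $M(x)=0$, let $w(x)=0$. The vector $g_\beta(x)=J(x)^Tw(x)$ equals $\nabla M(x)$ at infeasible points.

At iteration $k$ the oracle returns $G_k=\nabla f(X_k)+U_k$. The noise $U_k$ is $\F_{k+1}$-measurable for a filtration $\{\F_k\}$, and $\P_k,\E_k$ denote conditioning on $\F_k$. The following assumptions are in force in the whole paper.
\begin{description}
\item[(A1)] The functions $f$, $h_j$, $g_j$ are continuously differentiable.
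\item[(A2)] $\E_kU_k=0$, and given $\F_k$ the noise has a density $\varrho_k$ such that
\[
b^{-1}\varphi(b\|z\|)\le\varrho_k(z)\le b\,\varphi(\|z\|/b),\qquad z\in\R^n.
\]
Here $b\ge1$ is a constant, $\varphi:[0,\infty)\to(0,\infty)$ is nonincreasing, and $\int\|z\|^2\varphi(\|z\|)\,dz<\infty$.
\item[(A3)] The step sizes $\gamma_k>0$ are deterministic and nonincreasing, $\sum\gamma_k^2<\infty$, and the differences $1/\gamma_{k+1}-1/\gamma_k$ are bounded.
\end{description}
Assumption {\bf (A3)} gives $\gamma_k\ge c/(k+1)$, so $\sum\gamma_k=\infty$. It covers $\gamma_k=\gamma_0(k+1)^{-a}$ with $1/2<a\le1$. Assumption {\bf (A2)} covers Gaussian noise and Student noise with finite variance. Their covariance may depend on the past, provided that its eigenvalues stay in a compact subset of $(0,\infty)$. It also covers bounded unbiased noise to which a fixed independent Gaussian perturbation is added.

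Let $\xi$ be the norm of a random vector with density proportional to $\varphi(\|z\|)$. By {\bf (A2)}, for Borel $\psi\ge0$ and an $\F_k$-measurable unit vector $e$,
\begin{equation}\label{tails}
c\,\E\psi(\xi/b)\le\E_k\big[\psi(\|U_k\|)\one\{\ip{U_k}{e}\ge\|U_k\|/2\}\big]\le\E_k\psi(\|U_k\|)\le C\,\E\psi(b\xi).
\end{equation}
Monotonicity of $\varphi$ and the moment condition give $\varrho_k(z)\le C(1+\|z\|)^{-n-2}$. Hence all coordinate marginals of $\varrho_k$ are bounded by a constant. Integration over $n-1$ coordinates also gives, for $r\ge0$, $t>0$ and $y\in\R$,
\begin{equation}\label{slab}
\P_k\big(|U_{k,i}-y|<r,\ \|U_k\|\ge t\big)\le Crt^{-3}.
\end{equation}

\subsection{Constraint Qualification}

The sets of free variables at $x\in\X$ are
\[
S(x)=\{i\mid l_i<x_i<u_i\},\qquad S_\delta(x)=\{i\mid l_i+\delta\le x_i\le u_i-\delta\}.
\]
A constraint $j$ is active at a feasible point $x$ if $q_j(x)=0$.

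\begin{definition}[Constraint Qualification -- {\bf (CQ)}]
The condition {\bf (CQ)} holds if
\begin{enumerate}
\item[(i)] at every $x\in\G$ the vectors $\nabla q_j(x)_{S(x)}$, with $j$ active, are linearly independent;
\item[(ii)] for every $x\in\X\setminus\G$ there is $v\in\X$ with $\ip{g_\beta(x)}{x-v}>0$.
\end{enumerate}
\end{definition}

Part (i) is the usual linear independence condition for the constraints and the bounds together. Part (ii) excludes infeasible stationary points of $M$. From now on {\bf (CQ)} is assumed. Let $\Pi$ be the Euclidean projection onto $\X$. Let $\Lambda\ge1$ bound the diameter of $\X$, the norms of $\nabla f$ and $g_\beta$ on $\X$, and the Lipschitz constant of $M$ on $\X$.

\begin{lemma}\label{geom}
There exist $\delta,\sigma,C_1>0$ such that for all $x\in\X$:
\begin{enumerate}
\item[(a)] if $0<M(x)\le\delta$, then $\|g_\beta(x)_{S_\delta(x)}\|\ge\sigma$;
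\item[(b)] if $M(x)>0$, then $\ip{g_\beta(x)}{x-v}\ge\sigma$ for some $v\in\X$;
\item[(c)] if $x=\Pi(y)$, $M(x)\le\delta$ and $0<t\le\delta/\Lambda$, then
\[
M\big(\Pi(y-tg_\beta(x))\big)\le\max\{M(x)-\sigma^2t/2,\ C_1t\}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{definition}[Regular KKT Point]
A point $\xo\in\G$ is a KKT point if there is a multiplier $\lambda$, supported on the active constraints and with $\lambda_j\ge0$ for $j\in I$, such that $\ell=\nabla f(\xo)+J(\xo)^T\lambda$ satisfies $\ip{\ell}{x-\xo}\ge0$ for all $x\in\X$. It is regular if $\lambda\ne0$ and $\ell_i\ne0$ for all $i\notin S(\xo)$.
\end{definition}

The multiplier is unique by {\bf (CQ)}. Regularity means that the penalty is needed at $\xo$ and that the bounds are strictly complementary. It implies that $S(\xo)\ne\emptyset$.

\subsection{Variational coherence}

The following version of the coherence conditions of \cite{Zhou,JP} serves only to guarantee that the iterates converge. It is not used in Theorem \ref{main}.

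\begin{definition}[Variational Coherence -- {\bf (VC)}]
The problem {\bf (C)} satisfies {\bf (VC)} at $\xo\in\G$ if
\[
\ip{\nabla f(x)}{x-\xo}>0\quad\forall x\in\G\setminus\{\xo\},\qquad
\ip{g_\beta(x)}{x-\xo}>0\quad\forall x\in\X\setminus\G.
\]
\end{definition}

Under {\bf (VC)} the function $M$ increases along rays from $\xo$ wherever it is positive. The segment from $\xo$ to any other feasible point is therefore feasible, and $f$ increases along it. Thus $\xo$ is the unique solution of {\bf (C)}. Every convex program with a unique solution satisfies {\bf (VC)}.

\subsection{The mirror descent algorithm}

Write $M_k=M(X_k)$, $w_k=w(X_k)$ and $D_k=g_\beta(X_k)$. For an exponent $\theta\ge1/2$, the test $T_k(Y,p)$ is the inequality
\[
\frac{1}{\gamma_k}\big\|X_k-\Pi\big(Y-\gamma_k(G_k+pD_k)\big)\big\|<\Big(\frac{M_k}{p}\Big)^{\theta}.
\]
For $\theta=1/2$ this is (\ref{test0}), and Algorithm \ref{alg} is Algorithm 2 of \cite{JP} with the regularizer $\frac12\|x\|^2$ and with $G_k$ in place of $\nabla f(X_k)$. The same sample is used in the test and in the step.

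\begin{algorithm}[ht]
\caption{(Exact penalty mirror descent with a noisy test)}\label{alg}
\begin{algorithmic}[1]
\Require $Y_0\in\R^n$, $p_0>0$, $\kappa>1$, $\theta\ge1/2$, step sizes $\{\gamma_k\}$.
\For{$k=0,1,2,\dots$}
\State $X_k=\Pi(Y_k)$, $Y=Y_k$, $p=p_k$; draw $G_k$
\If{$T_k(Y,p)$ holds}
\State $Y=X_k$ \Comment{dual reset}
\While{$T_k(Y,p)$ holds}
\State $p=\kappa p$
\EndWhile
\EndIf
\State $p_{k+1}=p$, $\ Y_{k+1}=Y-\gamma_k(G_k+p_{k+1}D_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

The sequence $\{p_k\}$ either stabilizes at a value $p_\infty$ or tends to infinity. Let $\mathcal R_k$ be the event of a reset at iteration $k$, and let $\mathcal I_k=\{p_{k+1}>p_k\}\subset\mathcal R_k$. The direction and the radius in the first test are
\[
V_k=G_k+p_kD_k,\qquad r_k=(M_k/p_k)^\theta\le C.
\]
Since $Y_{k,i}=X_{k,i}$ for $i\in S(X_k)$, on $\mathcal R_k$ we have $M_k>0$ and
\begin{equation}\label{fire}
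|V_{k,i}|<r_k\qquad\text{for all } i\in S_{\gamma_kr_k}(X_k).
\end{equation}

The next lemma adapts the deterministic finiteness argument of \cite{JP}.

\begin{lemma}[Size of an Update]\label{loop}
The inner loop terminates, and $p_{k+1}\le C(1+\|U_k\|)$ on $\mathcal I_k$. Almost surely $\gamma_k(p_{k+1}+\|U_k\|)\to0$.
\end{lemma}
\begin{proof}
Suppose that $T_k(X_k,p)$ holds. Put $V=G_k+pD_k$, $X^+=\Pi(X_k-\gamma_kV)$ and $R=(X_k-X^+)/\gamma_k$. For $v$ from Lemma \ref{geom}(b), the projection inequality gives $\ip{V}{X^+-v}\le\ip{R}{X^+-v}$. Hence
\[
p\sigma-\Lambda\|G_k\|\le\ip{V}{X_k-v}\le\big(\Lambda+\gamma_0\|G_k\|+\gamma_0\Lambda p\big)\|R\|.
\]
If $p$ exceeds a suitable constant, the test gives $\|R\|\le\min\{1,\sigma/(2\gamma_0\Lambda)\}$. So $p\le C(1+\|U_k\|)$ in all cases, which proves the first two claims.

Next, $\sum\gamma_k^2(1+\|U_k\|)^2$ has a finite mean, so $\gamma_k(1+\|U_k\|)\to0$ almost surely. This settles the case of bounded $p_k$. Otherwise $\gamma_kp_{k+1}\le C\gamma_j(1+\|U_j\|)$, where $j\le k$ is the time of the last increase, and $j\to\infty$ with $k$.
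\end{proof}

\section{Convergence Analysis}

Three standard facts will be used.
\begin{description}
\item[(F1)] (Conditional Borel--Cantelli lemma \cite{Freedman}.) Let $\eta_k\in[0,1]$ be $\F_{k+1}$-measurable. Almost surely, the series $\sum\eta_k$ and $\sum\E_k\eta_k$ converge or diverge together, and in the latter case the ratio of their partial sums tends to $1$. By truncation, $\sum\E_k\eta_k<\infty$ implies $\sum\eta_k<\infty$ for unbounded $\eta_k\ge0$ as well.
\item[(F2)] If $\eta_k$ are martingale differences with bounded second moments, then $\sum\gamma_k\eta_k$ converges almost surely.
\item[(F3)] (Summation by parts.) If $a_k\ge0$ is nonincreasing and $\sum_{k<m}v_k\ge cm-C$ for all $m\le N$, then $\sum_{k<N}a_kv_k\ge c\sum_{k<N}a_k-Ca_0$.
\end{description}

We treat the two possible behaviors of the penalty parameter separately. If it stabilizes, then the violation has to be small, since otherwise the noise would eventually pass the test. An argument of this kind appears in \cite[Section 3.2.2]{Berahas}. Here a quantitative form is needed.

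\begin{lemma}[Runs with a Bounded Parameter]\label{bounded}
Almost surely, if $\{p_k\}$ is bounded, then there are finitely many resets, $M_k\to0$, and
\begin{equation}\label{sumr}
\sum_k\one\{M_k>0\}\,r_k^{|S(X_k)|}<\infty.
\end{equation}
\end{lemma}
\begin{proof}
Fix an integer $p$ and consider an iteration with $p_k\le p$ and $M_k>0$. Constants may depend on $p$. Put $S=S(X_k)$ and $X^+=\Pi(X_k-\gamma_kV_k)$. The trial points of $T_k(Y_k,p_k)$ and $T_k(X_k,p_k)$ agree on $S$. Let
\[
H=\{\|(X_k-X^+)_S\|<\gamma_kr_k\}.
\]
Let $H'$ be the event that $V_{k,i}\ge0$ whenever $X_{k,i}=l_i$ and $V_{k,i}\le0$ whenever $X_{k,i}=u_i$. On $H'$ both trial points agree with $X_k$ outside $S$. Therefore
\[
H\cap H'\subset\mathcal I_k\subset\mathcal R_k\subset H.
\]

Split $H$ into at most $3^n$ cells according to whether each $X_i^+$, $i\in S$, equals $l_i$, equals $u_i$, or is free. Let $A\subset S$ be the set of free indices of a nonempty cell. The cell is described by the conditions
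\[
(V_{k,i})_{i\in A}\in\mathcal B,\qquad \pm V_{k,i}\ge t_i\quad(i\in S\setminus A),
\]
where $0<t_i<r_k$ and $\mathcal B$ is a Borel subset of the ball of radius $r_k$ about $0$ in $\R^A$. Let $|\mathcal B|$ be its volume, with $|\mathcal B|=1$ if $A=\emptyset$.

The marginal densities of $V_k$ are bounded, so the cell has conditional probability at most $C|\mathcal B|$. Its intersection with $H'$ contains the event that $V_k$ lies in a product of $\mathcal B$ and unit intervals, inside a fixed bounded set. The density of $V_k$ is bounded below on that set, so the intersection has conditional probability at least $c|\mathcal B|$. Summing over the cells gives
\[
\P_k(\mathcal I_k)\ge c\,\P_k(H)\ge c\,\P_k(\mathcal R_k).
\]
Moreover $H\supset\{\|(V_k)_S\|<r_k\}$, so $\P_k(\mathcal I_k)\ge cr_k^{|S|}$.

On $\{\sup p_k\le p\}$ only finitely many $\mathcal I_k$ occur. Now {\bf (F1)} yields (\ref{sumr}) and the finiteness of the number of resets. Finally, (\ref{sumr}) forces $r_k\to0$, and hence $M_k\to0$.
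\end{proof}

If the parameter diverges, the relevant quantity is the scaled violation
\[
W_k=\frac{M_k}{\gamma_kp_k},\qquad\text{so that}\quad r_k=(\gamma_kW_k)^\theta.
\]
We compare it with the workload of a stable queue \cite{Lindley}. The loss of one moment in the next lemma is the one known for waiting times from Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}[Runs with an Unbounded Parameter]\label{queue}
Let $s\ge1$, and let $a_k>0$ be a deterministic nonincreasing sequence with $\sum_k\E\min\{1,a_k(1+\xi)^{s+1}\}<\infty$. Almost surely, if $p_k\to\infty$ and $M_k\to0$, then
\[
\sum_ka_k(1+W_k)^s<\infty.
\]
\end{lemma}
\begin{proof}
Put $c_1=\sigma^2/2$. A reset does not change the projection of the dual point, and $\Pi$ is nonexpansive. By Lemmas \ref{geom}(c) and \ref{loop}, in almost every run and for large $k$ with $M_k\le\delta$,
\begin{equation}\label{rec}
M_{k+1}\le\max\{M_k-c_1\gamma_kp_{k+1},\ C_1\gamma_kp_{k+1}\}+\Lambda\gamma_k\|G_k\|.
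\end{equation}
Dividing by $\gamma_kp_{k+1}$ and using $1/\gamma_{k+1}\le1/\gamma_k+C$, we obtain
\[
W_{k+1}\le\max\{W_k-c_1,\ C_1\}+C(1+\|U_k\|)/p_{k+1}.
\]
Choose $\eps\in(0,1)$ so that $\zeta_k=\eps(1+\|U_k\|)$ satisfies $\E_k\zeta_k\le1/2$, and define
\[
Q_0=0,\qquad Q_{k+1}=(Q_k-1)_++\zeta_k.
\]
If $p_k\to\infty$ and $M_k\to0$, then $W_{k+1}\le\max\{W_k-c_1,C_1\}+c_1\zeta_k$ from some index $j$ on. By induction, $W_k\le\max\{W_j,C_1\}+c_1Q_k$ for $k\ge j$. The hypothesis implies $\sum a_k<\infty$, so it remains to prove that $\sum a_kQ_k^s<\infty$ almost surely.

Let $\tilde\zeta_k=\zeta_k\one\{a_k(1+\|U_k\|)^{s+1}\le1\}$, and let $\tilde Q_k$ be the queue driven by $\tilde\zeta_k$. The hypothesis and (\ref{tails}) give
\[
\sum_k\P(\tilde\zeta_k\ne\zeta_k)<\infty,\qquad\sum_ka_k\E(1+\tilde\zeta_k)^{s+1}<\infty.
\]
In particular $Q_k\le\tilde Q_k+\sum_i(\zeta_i-\tilde\zeta_i)=\tilde Q_k+O(1)$. For $y,z\ge0$ we have
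\[
\big((y-1)_++z\big)^{s+1}\le y^{s+1}+(s+1)y^s(z-1)+Cy^{s-1}(1+z)^2+C(1+z)^{s+1}.
\]
This is Taylor's formula when $y\ge1$, and it holds for $y<1$ if $C$ is large. We use $\E_k\tilde\zeta_k\le1/2$, $\E_k(1+\tilde\zeta_k)^2\le C$ and the boundedness from above of $Cy^{s-1}-y^s/2$. The result is
\[
\E\tilde Q_{k+1}^{s+1}\le\E\tilde Q_k^{s+1}-\tfrac12\E\tilde Q_k^s+C\,\E(1+\tilde\zeta_k)^{s+1}.
\]
Multiply by $a_k$ and sum. Since $a_k$ is nonincreasing and $\tilde Q_0=0$, this gives $\sum a_k\E\tilde Q_k^s<\infty$.
\end{proof}

We can now show that false updates do not prevent convergence. The proof uses the Fenchel coupling, as in \cite{Zhou}. The additional ingredient is that the test keeps $\gamma_kp_k^2$ small even when $p_k$ diverges.

\begin{theorem}[Global Convergence]\label{global}
If {\bf (VC)} holds at $\xo$, then $X_k\to\xo$ almost surely, whether or not $\{p_k\}$ is bounded.
\end{theorem}
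\begin{proof}
The Fenchel coupling with $\xo$ is
\[
F(y)=\tfrac12\|y-\xo\|^2-\tfrac12\|y-\Pi y\|^2=\tfrac12\|\Pi y-\xo\|^2+\ip{y-\Pi y}{\Pi y-\xo}.
\]
The last term is nonnegative, so a reset does not increase $F$. That term vanishes when $\|\Pi y-\xo\|<\rho$, where $\rho$ is the least positive number among the $\xo_i-l_i$ and $u_i-\xo_i$. The gradient $\nabla F(y)=\Pi y-\xo$ is $1$-Lipschitz.

Put $F_k=F(Y_k)$. Since $\ip{D_k}{X_k-\xo}\ge0$ and $p_k\le p_{k+1}\le C(p_k+\|U_k\|)$,
\begin{equation}\label{fenchel}
F_{k+1}\le F_k-\gamma_k\ip{\nabla f(X_k)+p_kD_k}{X_k-\xo}+C\gamma_k^2p_k^2+\chi_k,
\end{equation}
where $\chi_k=-\gamma_k\ip{U_k}{X_k-\xo}+C\gamma_k^2\|U_k\|^2$. The series $\sum\chi_k$ converges almost surely by {\bf (F2)} and {\bf (A3)}.

\emph{Step 1: $M_k\to0$.} By Lemma \ref{bounded} we may assume that $p_k\to\infty$. Suppose that $\liminf M_k>0$. Then $\liminf\ip{D_k}{X_k-\xo}>0$ by compactness. Since $\gamma_kp_k\to0$, (\ref{fenchel}) gives $F_{k+1}\le F_k-\gamma_k+\chi_k$ for large $k$, which contradicts $F_k\ge0$. Hence $\liminf M_k=0$.

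Fix $\eps\in(0,\delta/2)$ and put $\chi_k'=\Lambda\gamma_k(\|G_k\|-\E_k\|G_k\|)$. For large $k$ with $M_k\le2\eps$, (\ref{rec}) gives
\[
M_{k+1}\le\max\{M_k+\chi'_k,\ \eps\}.
\]
By {\bf (F2)} there is an arbitrarily large $j$ such that $M_j\le\eps$ and all sums of consecutive $\chi'_k$ with $k\ge j$ are at most $\eps$. Summing from the last index at which the violation was at most $\eps$, we find by induction that $M_k\le2\eps$ for all $k\ge j$.

\emph{Step 2: $\gamma_kp_k^2\to0$.} Again we may assume that $p_k\to\infty$. If $k$ is large and $\mathcal I_k$ occurs, then $S_\delta(X_k)\ne\emptyset$ by Lemma \ref{geom}(a), so $\min_i|V_{k,i}|<r_k$ by (\ref{fire}). Since $\theta\ge1/2$, we have $r_k\le C(\gamma_kW_k)^{1/2}$. For rational $\eps>0$, (\ref{slab}) gives
\[
\P_k\big(\min_i|V_{k,i}|<r_k,\ \|U_k\|\ge\eps\gamma_k^{-1/2}\big)\le C\eps^{-3}r_k\gamma_k^{3/2}\le C\eps^{-3}\gamma_k^2(1+W_k).
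\]
The right side is summable by Lemma \ref{queue} with $s=1$ and $a_k=\gamma_k^2$. By {\bf (F1)} and Lemma \ref{loop}, $\gamma_kp_{k+1}^2\le C(\sqrt{\gamma_k}+\eps)^2$ at all late increases. Between increases $\gamma_kp_k^2$ does not grow, and the claim follows.

\emph{Step 3: $X_k\to\xo$.} Fix $\eps\in(0,\rho)$. By compactness there is $c_\eps>0$ such that $\ip{\nabla f(x)}{x-\xo}\ge2c_\eps$ whenever $\|x-\xo\|\ge\eps$ and $M(x)$ is small enough. If instead $\|X_k-\xo\|<\eps$, then $F_k<\eps^2/2$. Steps 1 and 2 and (\ref{fenchel}) thus give, for large $k$,
\[
F_{k+1}\le\max\{F_k-c_\eps\gamma_k+\chi_k,\ \eps^2\}.
\]
As $\sum\gamma_k=\infty$, we have $F_j\le\eps^2$ for arbitrarily large $j$. As in Step 1, it follows that $\frac12\|X_k-\xo\|^2\le F_k\le2\eps^2$ for large $k$.
\end{proof}

\section{Finiteness of the penalty parameter}

The use of a test function to select the penalty parameter goes back to Polak \cite{Polak}. The effect of noise on such rules has been studied mainly for stochastic SQP methods, whose merit parameter corresponds to $p$ or $1/p$, and which use different tests. Stabilization is obtained there when the gradient estimates are bounded (\cite{Berahas}, \cite{Fang}). For sub-Gaussian noise, \cite{Curtis} bounds the number of updates in $N$ iterations by $O(\log\log N)$ with high probability. Such a bound does not decide whether the total number is finite.

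For the test (\ref{test0}), finiteness is proved in \cite{JP} with exact gradients. A related update with adaptive sample sizes is stated and tested numerically, without analysis, in \cite[Appendix D.6]{J}. We are not aware of an earlier necessary and sufficient condition for the stabilization of a penalty parameter driven by unbounded noise.

\subsection{The limit point of a run with a bounded parameter}

Dual averaging is known to identify the active constraints in finite time (\cite{LW}, \cite{DR}). The next lemma establishes this for Algorithm \ref{alg}, and also counts the infeasible iterates.

\begin{lemma}[Identification]\label{ident}
Almost surely, if $\{p_k\}$ is bounded and $X_k\to\xo$, then $\xo$ is a KKT point and its multiplier satisfies
\begin{equation}\label{density}
\liminf_{N\to\infty}\frac1N\sum_{k<N}\one\{M_k>0\}\ge\frac{\|\lambda\|_{\beta'}}{p_\infty}.
\end{equation}
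In particular $p_\infty\ge\|\lambda\|_{\beta'}$. If $\xo$ is regular, then $S(X_k)=S(\xo)$ for large $k$.
\end{lemma}
\begin{proof}
By Lemma \ref{bounded}, $\xo$ is feasible and $Y_{k+1}=Y_k-\gamma_kV_k$ for large $k$. Put $S=S(\xo)$. For large $k$ we have $(Y_k)_S=(X_k)_S$, so $\sum\gamma_k(V_k)_S$ converges. The series $\sum\gamma_kU_k$ converges by {\bf (F2)}. Kronecker's lemma and $\gamma_k\ge c/(k+1)$ give
\begin{equation}\label{kron}
\frac1N\sum_{k<N}(V_k)_S\to0,\qquad\frac1N\sum_{k<N}U_k\to0.
\end{equation}
The averages $p_\infty N^{-1}\sum_{k<N}w_k$ are bounded. Each of their limit points $\lambda$ is supported on the constraints active at $\xo$, has $\lambda_j\ge0$ for $j\in I$, and solves $(\nabla f(\xo)+J(\xo)^T\lambda)_S=0$. By {\bf (CQ)} there is only one such vector, so the averages converge. Since $\|w_k\|_{\beta'}=\one\{M_k>0\}$, (\ref{density}) follows.

Furthermore, $N^{-1}\sum_{k<N}V_k\to\ell=\nabla f(\xo)+J(\xo)^T\lambda$. If $\ell_i>0$, then $Y_{k,i}\to-\infty$ by {\bf (F3)}, so $X_{k,i}=l_i=\xo_i$ for large $k$. If $\ell_i<0$, then likewise $X_{k,i}=u_i=\xo_i$ for large $k$. This proves the KKT condition and the last claim.
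\end{proof}

\subsection{The threshold}

For $s\ge0$ define
\[
\Sigma(s)=\sum_{k=0}^\infty\E\min\big\{1,\ \gamma_k^s(1+\xi)^{s+1}\big\}.
\]
By {\bf (A3)}, $\Sigma(s)=\infty$ for $s\le1$. The finiteness of $\Sigma(s)$ is not affected by multiplying $\xi$ by a positive constant.

\begin{theorem}[Finiteness of the Penalty Parameter]\label{main}
Suppose that {\bf (A1)}--{\bf (A3)} and {\bf (CQ)} hold. With probability $1$, if $\{X_k\}$ converges to a (possibly random) feasible point $\xo$ with $d=|S(\xo)|$ free variables, then:
\begin{enumerate}
\item[(a)] if $\Sigma(\theta d)<\infty$, the sequence $\{p_k\}$ stabilizes;
\item[(b)] if $\Sigma(\theta d)=\infty$ and $\xo$ is a regular KKT point, then $p_k\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many possible sets $S(\xo)$. We fix one of them, call it $S$, and put $d=|S|$ and $s=\theta d$.

(a) Here $s>1$. Suppose that $p_k\to\infty$. By (\ref{fire}), for large $k$ the event $\mathcal I_k$ implies $\max_{i\in S}|V_{k,i}|<r_k$. The marginal densities of the noise are bounded, so
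\[
\P_k\big(\max_{i\in S}|V_{k,i}|<r_k\big)\le Cr_k^d=C\gamma_k^sW_k^s.
\]
This is summable by Lemma \ref{queue} with $a_k=\gamma_k^s$. By {\bf (F1)} there are finitely many increases, a contradiction.

(b) There are countably many possible values of $p_\infty$, so we fix one of them, $p$. We show that $\Sigma(s)<\infty$ if, with positive probability, $p_\infty=p$ and $X_k$ converges to a regular KKT point with free set $S$. The rest of the argument takes place on this event. By Lemmas \ref{bounded} and \ref{ident},
\begin{equation}\label{Ms}
\sum_kM_k^s<\infty,\qquad X_{k+1}-X_k=-\gamma_k(V_k)_S\quad\text{for large }k.
\end{equation}

\emph{Step 1: the sequence $\Psi_k=M_k^{s+1}/\gamma_k$ has finite variation.} Since $\gamma_{k+1}\le\gamma_k$, for large $k$
\[
(\Psi_k-\Psi_{k+1})_+\le(s+1)M_k^s\,\frac{|M_{k+1}-M_k|}{\gamma_k}\le CM_k^s(1+\|U_k\|).
\]
The right side is summable by (\ref{Ms}) and {\bf (F1)}. If the upward increments were not summable, we would therefore have $\Psi_k\to\infty$. Then $M_k^s\ge\gamma_k^{s/(s+1)}\ge\gamma_k$ for large $k$, contrary to (\ref{Ms}). Hence
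\begin{equation}\label{up}
\sum_k(\Psi_{k+1}-\Psi_k)_+<\infty.
\end{equation}

\emph{Step 2: noise in a suitable direction makes $\Psi_k$ jump.} H\"older's inequality gives $M(x)\ge\ip{w_k}{q(x)}$, with equality at $x=X_k$. Thus, in any run in which $X_k$ converges,
\begin{equation}\label{lower}
M_{k+1}\ge M_k+\ip{D_k}{X_{k+1}-X_k}-o(\|X_{k+1}-X_k\|).
\end{equation}
When $(D_k)_S\ne0$, put $e_k=-(D_k)_S/\|(D_k)_S\|$. Let $t_0=4\Lambda(1+p)$ and
\[
A_k=\big\{(D_k)_S\ne0,\ \ \ip{U_k}{e_k}\ge\|U_k\|/2,\ \ \|U_k\|\ge t_0\big\}.
\]
For large $k$ we have $S_\delta(X_k)\subset S$, so $M_k>0$ implies $\|(D_k)_S\|\ge\sigma$ by Lemma \ref{geom}(a). On $A_k$ we also have $\|V_k-U_k\|\le\|U_k\|/4$. Therefore (\ref{Ms}) and (\ref{lower}) give $M_{k+1}\ge M_k+\sigma\gamma_k\|U_k\|/8$ on $A_k$, for large $k$. The function $t^{s+1}$ is superadditive on $[0,\infty)$, so
\[
\Psi_{k+1}-\Psi_k\ge c\,\gamma_k^s\|U_k\|^{s+1}\qquad\text{on }A_k.
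\]

\emph{Step 3: conclusion.} By (\ref{up}), the variables $\eta_k=\one_{A_k}\min\{1,\gamma_k^s\|U_k\|^{s+1}\}$ are summable, and by {\bf (F1)} so are $\E_k\eta_k$. Let $\pi_k$ be the $k$-th term of $\Sigma(s)$. For large $k$ with $M_k>0$, (\ref{tails}) gives
\[
\E_k\eta_k\ge c\,\E\big[\min\{1,\gamma_k^s(1+\xi)^{s+1}\}\one\{\xi\ge bt_0\}\big]\ge c\,\P(\xi\ge bt_0)\,\pi_k.
\]
The second inequality holds because both factors are nondecreasing functions of $\xi$. Since $\varphi>0$, the probability on the right is positive. Hence $\sum\one\{M_k>0\}\pi_k<\infty$.

The sequence $\pi_k$ is nonincreasing. By (\ref{density}) and $\lambda\ne0$, the infeasible iterations have positive lower density. Now {\bf (F3)} gives $\Sigma(s)=\sum\pi_k<\infty$.
\end{proof}

\begin{corollary}[Dimension Threshold]\label{cor}
Let {\bf (VC)} hold at a regular KKT point with $d$ free variables, and put $s=\theta d$. Then $\{p_k\}$ stabilizes almost surely if $\Sigma(s)<\infty$, and diverges almost surely otherwise. For $\gamma_k=\gamma_0(k+1)^{-a}$ with $1/2<a\le1$, it stabilizes if and only if
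\begin{equation}\label{power}
as>1\qquad\text{and}\qquad\E\,\xi^{(s+1)/(as)}<\infty.
\end{equation}
Condition (\ref{power}) always holds when $\theta>1/(2a-1)$. For the original test, $\theta=1/2$:
\begin{enumerate}
\item[(i)] if $d\le2$, the parameter diverges for all step sizes allowed by {\bf (A3)};
\item[(ii)] if $d\ge3$ and $\gamma_k=\gamma_0/(k+1)$, it stabilizes for all noise allowed by {\bf (A2)};
\item[(iii)] if $d\ge4$ and $\E\,\xi^{2+4/d}<\infty$, it stabilizes for all step sizes allowed by {\bf (A3)}.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim combines Theorems \ref{global} and \ref{main}. For $\gamma_k=\gamma_0(k+1)^{-a}$ and $t\ge1$, the sum $\sum_k\min\{1,\gamma_k^st^{s+1}\}$ is infinite if $as\le1$. Otherwise it lies between two constant multiples of $t^{(s+1)/(as)}$. This gives (\ref{power}).

If $s>1/(2a-1)$, then $as>1$ and $(s+1)/(as)<2$, so (\ref{power}) holds. This covers both $\theta>1/(2a-1)$ and (ii). In (i) we have $s\le1$. In (iii) we have $s\ge2$, and then $\min\{1,\gamma_k^st^{s+1}\}\le\gamma_k^2t^{2+2/s}$.
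\end{proof}

Thus growing minibatches are not needed to keep the parameter finite in this setting. With $\gamma_k=\gamma_0/(k+1)$, it is enough to replace (\ref{test0}) by $\|R_k\|<(M(X_k)/p)^2$.

\subsection{The rate of divergence for Gaussian noise}

\begin{proposition}[Growth of the Penalty Parameter]\label{growth}
Let $\varphi(t)=e^{-t^2}$, and let {\bf (VC)} hold at a regular KKT point $\xo$ with $d$ free variables. Put $s=\theta d$ and $\Gamma_N=2+\sum_{k<N}\gamma_k^s$, and suppose that $\Gamma_N\to\infty$. Then almost surely
\[
p_N=O\big(\sqrt{\log\Gamma_N}\big).
\]
If $d=n$, then also $\sqrt{\log\Gamma_N}=O(p_N)$ almost surely.
\end{proposition}
\begin{proof}
By Theorem \ref{global} and Corollary \ref{cor}, $X_k\to\xo$ and $p_k\to\infty$. For $\|z\|^2\ge4b^2\log\Gamma_k$ we have $\varrho_k(z)\le b\,\Gamma_k^{-2}e^{-\|z\|^2/(2b^2)}$. Hence
\[
\P_k\big(\max_{i\in S(\xo)}|V_{k,i}|<r_k,\ \|U_k\|^2\ge4b^2\log\Gamma_k\big)\le C\gamma_k^s\Gamma_k^{-2}W_k^s.
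\]
The weights $a_k=\gamma_k^s\Gamma_k^{-2}$ are nonincreasing and summable, and $\xi$ has all moments. Lemma \ref{queue}, with $s+1$ in place of $s$, shows that the right side is summable. By {\bf (F1)} and (\ref{fire}), $\|U_k\|^2<4b^2\log\Gamma_k$ at all late increases. The upper bound follows from Lemma \ref{loop}.

Now let $d=n$. Then $\nabla f(\xo)=-J(\xo)^T\lambda\ne0$, and $X_{k+1}=X_k-\gamma_k(G_k+p_{k+1}D_k)$ for large $k$. As in (\ref{kron}), $N^{-1}\sum_{k<N}p_{k+1}D_k\to-\nabla f(\xo)$. Applying {\bf (F3)} to $v_k=p_{k+1}\one\{M_k>0\}$ gives
\begin{equation}\label{g1}
\Gamma_N=O\Big(p_N\Big(1+\sum_{k<N}\gamma_k^s\one\{M_k>0\}\Big)\Big).
\end{equation}
Let $B_k$ be the event that $0<M_k\le\delta$ and $V_k$ lies within distance $1$ of $-3D_k/\|D_k\|$. For large $k$ there is no reset on $B_k$, by (\ref{fire}), and (\ref{lower}) gives $M_{k+1}\ge\sigma\gamma_k$ there. The lower bound on the density yields
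\[
\P_k(B_k)\ge e^{-Cp_k^2}\one\{0<M_k\le\delta\},\qquad
\P_k(\mathcal I_k)\ge\P_k(\|V_k\|<r_k)\ge e^{-Cp_k^2}M_k^s.
\]
We apply the ratio statement of {\bf (F1)} first to $(\gamma_k/\gamma_0)^s\one_{B_k}$ and then to $\one_{\mathcal I_k}$. This turns (\ref{g1}) into
\[
\Gamma_N=O\Big(e^{Cp_N^2}\Big(1+\sum_{k<N}M_k^s\Big)\Big)=O\Big(e^{Cp_N^2}\Big(1+\sum_{k<N}\one_{\mathcal I_k}\Big)\Big).
\]
The last sum is at most $\log_\kappa(p_N/p_0)$, so $\log\Gamma_N=O(p_N^2)$.
\end{proof}

\section{Elementary Examples}

Both examples use the original test, $\theta=1/2$. They are convex programs with unique solutions, so {\bf (VC)} and part (ii) of {\bf (CQ)} hold.

\subsection{Copies of a linear program}

Minimize $\sum_{i=1}^n i\,x_i$ over $[0,1]^n$ subject to $\sum_ix_i=1/2$. Every feasible point has a free variable, so {\bf (CQ)} holds. The solution is $\xo=(1/2,0,\dots,0)$, with $\lambda=-1$ and $\ell_i=i-1$. It is regular and has $d=1$. Hence $X_k\to\xo$ and $p_k\to\infty$ almost surely, however large $n$ is and however small the noise is.

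Now take $m$ copies of this program in disjoint groups of variables and minimize the sum of their objectives. Then $d=m$. With $\gamma_k=\gamma_0/(k+1)$ the parameter diverges for one or two copies and stabilizes for three or more.

\subsection{A linear function on a ball}

Minimize $x_1$ over $[-2,2]^n$ subject to $\|x\|^2-1\le0$. Here {\bf (CQ)} holds, $\xo=(-1,0,\dots,0)$, $\lambda=1/2$ and $d=n$. For Gaussian noise and $\gamma_k=\gamma_0/(k+1)$, the behavior is almost surely as follows.
\[
\begin{array}{c|c|c}
n=1&n=2&n\ge3\\ \hline
p_k=\Theta(\sqrt{\log k})&p_k=\Theta(\sqrt{\log\log k})&p_k\text{ stabilizes}
\end{array}
\]
With slower decay of the step sizes the tail of the noise matters. Take $n=4$, $\gamma_k=\gamma_0(k+1)^{-3/5}$ and Student noise with $\nu>2$ degrees of freedom. By (\ref{power}), the parameter stabilizes if and only if $\nu>5/2$.

\section{Summary}

The paper determines when the penalty update of \cite{JP} stops if it is run with single noisy gradients. At a regular limit point with $d$ free variables, this happens exactly when the series (\ref{crit0}) converges. For harmonic step sizes the condition is $d\ge3$. On variationally coherent problems the iterates converge in either case, and for power step sizes a larger exponent in the test keeps the parameter finite for every $d$.

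The proofs use the box structure of $\X$, the Euclidean regularizer and the two-sided bound on the noise density. Curved sets $\X$, other regularizers and discrete noise are not covered. The lower bound on the rate of divergence is proved only for solutions in the interior of the box.

\begin{thebibliography}{99}
\bibitem{Freedman} D. Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{geom}}\label{app}

\begin{proof}
(a) If the claim fails, there are points $x^m\in\X$ with
\[
0<M(x^m)\le1/m,\qquad\|g_\beta(x^m)_{S_{1/m}(x^m)}\|<1/m.
\]
Along a subsequence, $x^m\to z\in\G$ and $w(x^m)\to w$. The vector $w$ has $\|w\|_{\beta'}=1$ and is supported on the constraints active at $z$. For large $m$ we have $S(z)\subset S_{1/m}(x^m)$. Hence $(J(z)^Tw)_{S(z)}=0$, contrary to part (i) of {\bf (CQ)}.

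(b) If $0<M(x)\le\delta$, let $e$ be the unit vector in the direction of $g_\beta(x)_{S_\delta(x)}$. Then $v=x-\delta e$ belongs to $\X$ and $\ip{g_\beta(x)}{x-v}\ge\delta\sigma$. On the compact set $\{x\in\X\mid M(x)\ge\delta\}$, the function $\max_{v\in\X}\ip{g_\beta(x)}{x-v}$ is continuous, and it is positive by part (ii) of {\bf (CQ)}. Decreasing $\sigma$ gives (b) and preserves (a).

(c) The gradient of $\|\cdot\|_\beta$ is continuous away from the origin and positively homogeneous of degree zero. On $\X$ the map $q_+$ is Lipschitz, $J$ is uniformly continuous and $M$ is bounded. Hence there is $\eta>0$ such that, for $x,z\in\X$ with $M(x)>0$ and $\|z-x\|\le\eta M(x)$,
\begin{equation}\label{cont}
M(z)>0\qquad\text{and}\qquad\|g_\beta(z)-g_\beta(x)\|\le\frac{\sigma^2}{2\Lambda}.
\end{equation}
Let $x'=\Pi(y-tg_\beta(x))$, so that $\|x'-x\|\le\Lambda t$. If $\Lambda t>\eta M(x)$, then $M(x')\le C_1t$ with $C_1=\Lambda/\eta+\Lambda^2$.

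Otherwise $M(x)>0$. The projection acts on each coordinate as a nondecreasing function, so $g_\beta(x)_i(x'_i-x_i)\le0$ for every $i$. For $i\in S_\delta(x)$ we have $y_i=x_i$ and $t|g_\beta(x)_i|\le\delta$, so $x'_i-x_i=-tg_\beta(x)_i$. By (a), $\ip{g_\beta(x)}{x'-x}\le-\sigma^2t$. Integrating $\nabla M$ along the segment from $x$ to $x'$ and using (\ref{cont}), we obtain
\[
M(x')\le M(x)-\sigma^2t+\frac{\sigma^2}{2\Lambda}\,\Lambda t=M(x)-\frac{\sigma^2t}{2}.\qedhere
\]
\end{proof}

\end{document}
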